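# WHEN IS THE OPTIMAL ROBUST ψ FUNCTION FOR DEPENDENT GAUSSIAN DATA MONOTONE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Andrews (1988) derived the minimax M-estimator of location for shrinking contamination and variational neighborhoods of a stationary Gaussian process. In every case he computed, its ψ function was monotone, and hence optimal for Kolmogorov neighborhoods too. We ask whether this always happens. For quadratic loss, we show that the two problems have the same solution exactly when ψ is monotone, and that monotonicity can fail.

For AR(1) correlations, ψ is monotone if $\rho\le 1/2$. For each fixed neighborhood size, it is not monotone once $\rho$ is close to one. For correlations $\rho^{j^\alpha}$, let $\rho\uparrow1$ with the neighborhood radius proportional to the standard error of the mean. The limiting ψ function, unless it is that of the median, is monotone if and only if $\alpha\ge1$. For $\alpha=1/2$ and small radii it has infinite variation, and the Kolmogorov risk of the variational optimum becomes arbitrarily many times the minimax risk. In a further limit $\alpha\downarrow0$, with suitably shrinking radii, the Kolmogorov optimum becomes a Gauss–Hermite average of sample quantiles.

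## I. INTRODUCTION

A minimax theory of robustness requires a choice of neighborhoods. For independent normal observations the choice has little effect on the estimator of location. Shrinking contamination, variational, and Kolmogorov neighborhoods all lead to the ψ function of Huber (1964); see Bickel (1981) and Rieder (1994).

The reason is monotonicity. Maximum bias is proportional to the range of ψ for variational neighborhoods and to its total variation for Kolmogorov neighborhoods. These agree for monotone functions.

Andrews (1988) extended this theory to dependent Gaussian observations. The optimal ψ for contamination and variational neighborhoods then solves a constrained integral equation. His numerical solutions, for AR(1) and MA(1) correlations, are monotone and very close to Huber functions. His solution of the Kolmogorov problem is conditional on that monotonicity.

This paper asks which kinds of dependence preserve monotonicity, and what happens when it is lost. Mild dependence preserves it, but AR(1) dependence near a unit root destroys it. For densely sampled processes with correlation function $\exp(-|s|^\alpha)$, the limiting problem has a sharp threshold at the Ornstein–Uhlenbeck value $\alpha=1$. For rougher processes the optimal ψ can oscillate arbitrarily often, and it can be negative at small positive residuals.

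Some earlier work is related. Gastwirth and Rubin (1975) study the efficiency of given robust estimators on Gaussian processes. Portnoy (1977, 1979) obtains redescending ψ functions as first-order minimax variance solutions for weakly dependent moving averages of contaminated variables. His effect is present for arbitrarily weak dependence, whereas ours is absent there. O'Donnell and Wu (2008) meet a similar variational problem in rounding semidefinite programs, and obtain a monotone solution by Gaussian rearrangement. Here rearrangement increases the covariances that we wish to make small, so that argument does not apply. We know of no earlier proof or disproof of monotonicity in Andrews's problem.

Section II states the problem and Section III the results. Section IV gives a few numerical values, and Section V concludes. The proofs are in Section VI.

## II. STATEMENT OF THE PROBLEM

**2.1.** The parametric model is $Y_j=\theta+U_j$, where $\{U_j\}$ is stationary Gaussian with mean zero and variance one. Its correlations are bounded in absolute value by a positive definite *boundary* sequence $\rho_j\ge0$, with
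$$\Lambda=1+2\sum_{j\ge1}\rho_j<\infty .$$
The marginal distributions of the data may lie within $t/\sqrt n$ of the normal, $t>0$, in variational (V) or Kolmogorov (K) distance. An M-estimator solves $\sum_j\psi(Y_j-\theta)=0$.

**2.2.** Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Inner products and norms are those of $L^2(\varphi)$, and functions equal a.e. are identified. Let $\Psi$ be the set of bounded odd functions with $E\,Z\psi(Z)=1$. Put
$$B_V(\psi)=\operatorname{ess\,sup}|\psi|,\qquad B_K(\psi)=\tfrac12\,(\text{total variation of }\psi).$$

Andrews (1988, Theorems 2–4 and 6) shows that, among location equivariant weighted M-estimators, it suffices to use equal weights and odd ψ. For quadratic loss, under his mixing and smoothness conditions,¹ the asymptotic maximum risk is
$$R_i(\psi)=4t^2B_i(\psi)^2+\sum_{j=-\infty}^{\infty}E\,\psi(U_0)\psi(U_j),\qquad i=V,K. \tag{1}$$
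The expectations are taken at the boundary correlations. Contamination neighborhoods of size $2t$ also give $R_V$.

**2.3.** Let $H_k$ be the orthonormal Hermite polynomials, and let $c_k=\langle\psi,H_k\rangle$. Define
$$T_xf(y)=Ef\big(xy+\sqrt{1-x^2}\,Z\big),\qquad Lf=-f''+yf'.$$
Then $T_xH_k=x^kH_k$ and $LH_k=kH_k$.

Let $\tau>0$, and let $\mu$ be a measure on $(0,1]$ with $\int x\,d\mu=1$. Put $\ell_k=\int x^k\,d\mu\in(0,1]$. On odd functions define $\Gamma=\int T_x\,d\mu(x)$ and
$$J_i(\psi)=\tau B_i(\psi)^2+\langle\psi,\Gamma\psi\rangle=\tau B_i(\psi)^2+\sum_k\ell_kc_k^2 . \tag{2}$$
We have $R_i=\Lambda J_i$ when
$$\tau=4t^2/\Lambda,\qquad \mu=\Lambda^{-1}\Big(\delta_1+2\sum_{j\ge1,\ \rho_j>0}\delta_{\rho_j}\Big). \tag{3}$$

Write $\psi_i$ for the minimizer over $\Psi$, and $J_i^*$, $R_i^*$ for the minima. The median corresponds to $\psi_0=\sqrt{\pi/2}\,\operatorname{sgn}$.

**2.4.** To study strong dependence we sample a fixed process more and more densely.

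**ASSUMPTION R:** The function $r$ is even, positive definite, and nonincreasing on $[0,\infty)$, with $r(0)=1$ and $0<\int_0^\infty r<\infty$. It may jump at zero.

Take $\rho_j=r(j\Delta)$ and let $\Delta\downarrow0$ with $\tau$ fixed. The radius $t/\sqrt n$ is then a fixed multiple of the standard error $\sqrt{\Lambda/n}$ of the mean. Comparison of sums with integrals gives $|\Delta\sum_{j\in\mathbb Z}r(j\Delta)^k-\int_{\mathbb R}r^k|\le\Delta$. Hence, uniformly in $k$,
$$\ell_k\to\int_0^\infty r^k\Big/\int_0^\infty r. \tag{4}$$

The *limit problem* is (2) with these limiting moments. Its measure $\mu$ is the image of $ds/\int_0^\infty r$ under $r$, restricted to $(0,1]$. There is no atom at 1, since $r(s)=1$ for some $s>0$ would make $r$ periodic. Its minimizers are denoted by $\bar\psi_V$ and $\bar\psi_K$.

## III. THEORETICAL RESULTS

### A. Equivalence of the Two Problems

**LEMMA 1:** *(a) Each $J_i$ has a unique minimizer in $\Psi$. Also $J_K^*\ge J_V^*$, with equality if and only if $\psi_V$ is monotone, and then $\psi_K=\psi_V$.*

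*(b) For $\psi\in\Psi$ put $\gamma=B_V(\psi)$, $\lambda=J_V(\psi)$, and $g=\lambda y-\Gamma\psi$. Then $\psi=\psi_V$ if and only if*
$$\psi=\gamma\operatorname{sgn}g\quad\text{a.e. on }\{g\ne0\}. \tag{5}$$
*In that case $E|g(Z)|=\tau\gamma$.*

*(c) If $\tau$ converges to a positive limit and the $\ell_k$ converge uniformly to those of another problem (2), then the minima converge and the minimizers converge weakly.*

*(d) $J_V^*\to1$ as $\tau\to0$, uniformly in $\mu$.*

By (4) and part (c), $\psi_i\to\bar\psi_i$ weakly as $\Delta\downarrow0$.

**THEOREM 1:** *In problem (1), $\psi_V$ is continuous, piecewise analytic, and constant on each tail. On the set $A=\{|\psi_V|<\gamma\}$,*
$$\psi_V'+2\sum_{j\ge1}\rho_jT_{\rho_j}\psi_V'=R_V^* . \tag{6}$$
*The following are equivalent: (i) $\psi_V$ is monotone; (ii) $\psi_K=\psi_V$; (iii) $R_K^*=R_V^*$. They hold for every $t$ if $\sum_{j\ge1}\rho_j\le1/2$.*

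**Comments:** (i) The last condition covers all MA(1) boundary correlations.

(ii) The function $\psi_V$ satisfies Andrews's smoothness conditions for both neighborhood systems. It needs no further smoothing, and $R_K(\psi_V)$ is the risk of an estimator in his class.

### B. Autoregressive Correlations

Let $\rho_j=\rho^j$. Let $X_0=y,X_1,X_2,\ldots$ be the Gaussian AR(1) chain with transition operator $T_\rho$. Let $\zeta$ be an independent lifetime with $P(\zeta\ge j)=\rho^j$. Define
$$N=\#\{1\le j\le\zeta:\ X_j\in A\}.$$

**THEOREM 2:** *Suppose $\rho_j=\rho^j$ with $0<\rho<1$.*

*(a) For $y\in A$, $\ \psi_V'(y)=R_V^*\,E_y(-1)^N$.*

*(b) If $\rho\le1/2$, then $\psi_V$ is monotone for every $t$.*

*(c) For every $t>0$ there is a $\rho_0<1$ such that $\psi_V$ is not monotone for any $\rho\in(\rho_0,1)$. For these $\rho$, $\psi_K\ne\psi_V$ and $R_K^*>R_V^*$.*

**Comment:** Thus $\psi_V$ decreases at exactly those points of $A$ from which an odd number of returns to $A$ is more likely than an even number. Under independence $N=0$, which gives Huber's constant slope.

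### C. Densely Sampled Processes

Define
$$\tau_*=\frac2\pi\int_0^\infty\Big(\frac{r}{\sqrt{1-r^2}}-\arcsin r\Big)ds\Big/\int_0^\infty r\,ds\ \in(0,\infty].$$
For $r(s)=e^{-|s|}$ this equals $1-\log2$.

**THEOREM 3:** *Under Assumption R, $\bar\psi_V=\psi_0$ if and only if $\tau\ge\tau_*$. Moreover, for every $\tau>0$:*

*(a) If $F(z)=\int_0^\infty r\big/\int_0^\infty r^{1+z}$ has a completely monotone derivative on $(0,\infty)$, then $\bar\psi_V$ is monotone.*

*(b) If $r(0+)=1$, $r$ is convex on some interval $[0,s_0]$, and $(1-r(s))/s\to\infty$ as $s\downarrow0$, then $\bar\psi_V$ is not monotone unless it equals $\psi_0$.*

*(c) If $r(0+)<1$, then $\bar\psi_V$ takes only the two values $\pm\gamma$ and has finitely many jumps. Again it is not monotone unless it equals $\psi_0$.*

For $r(s)=\exp(-|s|^\alpha)$ we have $\ell_k=k^{-1/\alpha}$ and $F(z)=(1+z)^{1/\alpha}$. Part (a) applies if $\alpha\ge1$, and part (b) if $\alpha<1$. Lemma 1 therefore gives a sharp threshold.

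**COROLLARY 1:** *Let $\rho_j=\rho^{j^\alpha}$ with $0<\alpha\le2$. Fix $\tau<\tau_*$ and let $\rho\uparrow1$.*

*If $\alpha\ge1$, then $\bar\psi_V$ is monotone and $R_K^*/R_V^*\to1$.*

*If $\alpha<1$, then $\bar\psi_V$ is not monotone, $R_K^*/R_V^*$ tends to a limit greater than one, and $\psi_V$ is not monotone for any $\rho$ sufficiently near one.*

**Comment:** For $\alpha\ge1$, monotonicity is asserted only for the weak limit. There is thus no conflict with Theorem 2(c).

### D. Kolmogorov Neighborhoods without Monotonicity

The cost of using the variational optimum in Kolmogorov neighborhoods is measured by
$$\mathcal E=R_K(\psi_V)/R_K^* .$$
This equals one whenever $\psi_V$ is monotone. In general it is unbounded.

**THEOREM 4:** *(a) Let $r(s)=\exp(-|s|^{1/2})$. For every sufficiently small $\tau>0$ there is a $b\in(0,\infty)$ such that $\bar\psi_V$ is linear on $(-b,b)$, while every interval $(b,b+\eta)$ contains intervals on which $\bar\psi_V=\gamma$ and intervals on which $\bar\psi_V=-\gamma$. Consequently $\mathcal E\to\infty$ as $\Delta\downarrow0$.*

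*(b) Let $r$ satisfy Assumption R and the condition of Theorem 3(a), and fix $\tau<\tau_*$. For $\rho_j=a\,r(j\Delta)$, $j\ge1$, with $0<a<1$,*
$$\lim_{a\uparrow1}\ \liminf_{\Delta\downarrow0}\ \mathcal E=\infty .$$

**Comments:** (i) Part (a) is a statistical instance of the chattering found by Fuller (1960) in optimal control.

(ii) Part (b) describes a process observed with a small white measurement error. Taking $r(s)=e^{-|s|}$ shows that $\mathcal E$ is already unbounded over ARMA(1,1) boundary correlations.

Both problems can be solved explicitly in the very rough limit. Let $x_1,\ldots,x_m$ be the zeros of $H_m$. Let $w_1,\ldots,w_m>0$ be the Gauss–Hermite weights, so that $\sum_i w_ip(x_i)=Ep(Z)$ for polynomials $p$ of degree at most $2m-1$.

**THEOREM 5:** *Fix an integer $m\ge1$. Let $r(s)=\exp(-|s|^\alpha)$ and $\tau=(2m)^{-1/\alpha}$, and let $\alpha\downarrow0$. Then, in $L^2(\varphi)$,*
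$$\bar\psi_K\to\psi_K^{(m)}=\sum_{i=1}^m\frac{w_i}{2\varphi(x_i)}\operatorname{sgn}(y-x_i),\qquad \bar\psi_V\to\psi_V^{(m)} .$$
*The function $\psi_V^{(m)}$ takes only two values $\pm\gamma_m$, has exactly $2m-1$ jumps, and is positive for large $y$. For even $m$ it is negative just to the right of zero.*

**Comments:** (i) The function $\psi_K^{(m)}$ is the influence function of $\sum_iw_iQ_n(\Phi(x_i))$, where $Q_n$ is the sample quantile function. This is the Gauss–Hermite rule applied to the identity $\bar Y=\int Q_n(\Phi(x))\varphi(x)\,dx$.

(ii) By weak convergence, there are instances of problem (1) itself in which $\psi_V$ is negative on an interval of positive residuals.

## IV. NUMERICAL RESULTS

The values in this section are illustrative and are not used in the proofs.

Equation (6) can be checked against Andrews's Table 1. For $\rho_1=0.3$ and $t=0.5$ he reports $\psi(y)=1.617y+a_3y^3$ on $[0,0.871]$, with $a_3=0.007$ for MA(1) and $0.008$ for AR(1). The left side of (6) at $y=0$ is then 2.24 and 2.50, respectively. His reported risks are 2.242 and 2.499.

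Table 1 lists the first three limits in Theorem 5.

**Table 1.** Limiting optimal estimators

| $m$ | Quantile levels $\Phi(x_i)$ | Weights $w_i$ | $B_K(\psi_K^{(m)})$ | $\gamma_m$ | $B_K(\psi_V^{(m)})$ |
|---|---|---|---|---|---|
| 1 | .5 | 1 | 1.25 | 1.25 | 1.25 |
| 2 | .159, .841 | 1/2, 1/2 | 2.07 | 1.95 | 5.84 |
| 3 | .042, .5, .958 | 1/6, 2/3, 1/6 | 2.71 | 2.52 | 12.6 |

For $m=2$, the variational optimum equals $-1.95$ on $(0,0.626)$ and $+1.95$ beyond. Compared with the two-quantile average, it lowers the variational bias by about 6% and nearly triples the Kolmogorov bias.

## V. CONCLUSION

The variational and Kolmogorov problems have the same solution under mild dependence, but not in general. Under strong and rough dependence, the variational optimum oscillates, and its Kolmogorov risk can be arbitrarily many times the minimax risk.

The minimax values themselves stay comparable: the median shows that $R_K^*/R_V^*\le\pi/2$. The large loss comes from optimizing exactly for the wrong neighborhoods. A monotone ψ has the same risk in both systems, which is a further reason for Andrews's recommendation of Huber functions.

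We have not located the value of $\rho$ at which monotonicity first fails for AR(1) correlations. Nor have we determined whether $\psi_K$ is always monotone.

## VI. APPENDIX

Write $[f]_\gamma=\max(-\gamma,\min(f,\gamma))$. If ψ is odd, $|\psi|\le\gamma$, and $s=\sqrt{1-x^2}>0$, then
$$T_x\psi(y)=e^{-x^2y^2/2s^2}\,E\big[\psi(sZ)\sinh(xyZ/s)\big].$$
This is entire in $y$. For $x\le x_0<1$ it is $O(x)$, uniformly on compact subsets of $\mathbb C$. For real $y$ its modulus is at most $\gamma\min(1,x|y|/s)$. Dominated convergence gives the following fact.

**(A.1)** *If $\mu'$ is a measure on $(0,x_0]$, $x_0<1$, with finite first moment, then $\int T_x\psi\,d\mu'$ is entire and is $o(|y|)$ on the real line.*

**PROOF OF LEMMA 1:** (a) Each $B_i$ is a supremum of continuous linear functionals, and $\|\psi\|\le B_V\le B_K$. So $J_i$ is weakly lower semicontinuous with bounded sublevel sets. It is strictly convex where finite, since $\ell_k>0$. This gives existence and uniqueness.

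The range of a function is at most the larger of its positive and negative variations, while its total variation is their sum. Hence $B_K(\psi)=B_V(\psi)$ exactly when ψ is monotone. The remaining claims follow from $J_K(\psi_K)\ge J_V(\psi_K)\ge J_V(\psi_V)$ and uniqueness. Note that monotone members of $\Psi$ are nondecreasing.

(b) By definition, $\langle g,\psi\rangle=\tau\gamma^2$. Thus (5) is equivalent to $E|g(Z)|=\tau\gamma$. If this holds, then for $f\in\Psi$,
$$\lambda=\langle g,f\rangle+\langle\Gamma\psi,f\rangle\le\tau\gamma B_V(f)+\langle\Gamma\psi,f\rangle\le\{\lambda J_V(f)\}^{1/2},$$
so ψ is optimal.

For the converse, homogeneity gives
$$J_i(f)\ge J_i^*\langle y,f\rangle^2\quad\text{for all bounded odd } f. \tag{A.2}$$
Let $\psi=\psi_V$ and $f=\psi+s(\gamma\operatorname{sgn}g-\psi)$, $0\le s\le1$. Since $B_V(f)\le\gamma$, the quantity $\tau\gamma^2+\langle f,\Gamma f\rangle-\lambda\langle y,f\rangle^2$ is nonnegative. It vanishes at $s=0$. Differentiating there gives $\langle g,\psi\rangle\ge\gamma E|g(Z)|$, which implies (5).

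(c) Since $\sum c_k^2\le B_i^2$, the approximating functionals lie between $(1-o(1))J_i$ and $(1+o(1))J_i$. Their minimizers therefore form a minimizing sequence for $J_i$, which converges weakly by uniqueness.

(d) We have $1\le J_V^*\le1+\tau B_V(f)^2+\|f-y\|^2$ for every $f\in\Psi$. Huber functions make the last term arbitrarily small. □

**PROOF OF THEOREM 1:** Put $\psi=\psi_V$ and
$$\chi=R_V^*\,y-2\sum_{j\ge1}T_{\rho_j}\psi .$$
Then $\Lambda g=\chi-\psi$, so (5) says that $\psi=[\chi]_\gamma$. Positive definiteness and summability imply $\sup_{j\ge1}\rho_j<1$. By (A.1), χ is entire and $\chi(y)/y\to R_V^*$. So $|\chi|=\gamma$ at only finitely many real points, and $A$ is bounded. This proves the regularity assertions.

Let $v=\chi'/R_V^*$, so that $\psi'=R_V^*1_Av$. Since $(T_x\psi)'=xT_x\psi'$,
$$v=1-2\sum_{j\ge1}\rho_jT_{\rho_j}(1_Av)\quad\text{on }\mathbb R. \tag{A.3}$$
This gives (6).

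Suppose $2\sum\rho_j\le1$. The positive operator $Gf=2\sum_j\rho_jT_{\rho_j}(1_Af)$ has norm less than one on $L^\infty(A)$, because $A$ is bounded and $\sup_j\rho_j<1$. Hence $v=\sum_{n\ge0}G^{2n}(1-G1)\ge0$ on $A$, and ψ is monotone.

By Lemma 1(a), it remains to show that (ii) implies (iii). Suppose $\psi_K=\psi$. Choose an odd, smooth, compactly supported η with $\langle y,\psi'\eta\rangle\ne0$. For small $|s|$, the function $f=\psi(y+s\eta(y))$ has the same $B_V$ and $B_K$ as ψ. Both inequalities (A.2) are equalities at $s=0$. Differentiating there gives
$$\langle\Gamma\psi,\psi'\eta\rangle=J_i^*\langle y,\psi'\eta\rangle,\qquad i=V,K.$$
Thus $J_K^*=J_V^*$. □

**PROOF OF THEOREM 2:** Apply $I-\rho T_\rho$ to (A.3). This gives
$$v=1-\rho+\rho T_\rho\{(1-2\cdot1_A)v\}.$$
The right side is a contraction on bounded functions. Conditioning on the first step shows that $E_y(-1)^N$ is a fixed point, which proves (a). Part (b) follows from $v\ge2P(\zeta=0)-1=1-2\rho$.

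For (c), fix $t$ and suppose that $\psi=\psi_V$ is monotone along a sequence $\rho\uparrow1$. Then $A=(-b,b)$ and $v\ge0$ on $A$. Put $h=\sqrt{1-\rho^2}$.

*Step 1: $b/h\to\infty$ and $bh\to0$.* Here $\Lambda=(1+\rho)/(1-\rho)$, so $t^2h^2\le\tau\to0$. By Lemma 1(d), $\ell_3c_3^2\le\lambda-1\to0$. Since $\ell_3\to1/3$, we get $c_3\to0$.

If $b\to0$ along a subsequence, then $\psi/\gamma\to\operatorname{sgn}$, whose third Hermite coefficient is nonzero. This is impossible, because $\gamma\ge1/E|Z|>1$. So $b$ is bounded away from zero.

For $y>0$, monotonicity gives $\Gamma\psi\ge0$, and so $0\le g\le\lambda y1\{y\ge b\}$ by (5). Hence $\tau\gamma=E|g(Z)|\le2\lambda\varphi(b)$, and $b^2=O(\log(1/h))$.

*Step 2: First returns.* The chain $|X_j|$ is reversible with respect to $\varphi$ on $[0,\infty)$. Its transition density is
$$p(y,z)=\frac{2}{h\sqrt{2\pi}}\,e^{-(z^2+\rho^2y^2)/2h^2}\cosh(\rho yz/h^2).$$
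For $y<y'$, the ratio $p(y,z)/p(y',z)$ decreases in $z$. So the chain is stochastically monotone, and $e(y)=P_y(N=0)$ is nondecreasing on $[0,\infty)$. It satisfies
$$e(y)=1-\rho+\rho\int_b^\infty p(y,z)e(z)\,dz. \tag{A.4}$$

Let σ be the first time $j\ge1$ with $X_j\in A$. Put $\Pi f(y)=E_y[f(|X_\sigma|);\ \sigma\le\zeta]$. Reversing paths shows that Π is symmetric on $L^2([0,b),\varphi)$. Part (a) and the Markov property give $e=v+\Pi v$. Since $v\ge0$ on $A$, we have on $[0,b)$
$$0\le v(y)\le e(b),\qquad \rho\int_0^bp(y,z)v(z)\,dz\le e(y). \tag{A.5}$$

By Step 1, $h\,p(b-hx,b-hx')\to\varphi(x-x')$ locally uniformly. Also, if $X_0=b$, then $(X_j-b)/h$ converges to a standard Gaussian random walk. That walk stays positive for $j$ steps with probability $\binom{2j}{j}4^{-j}$, by Sparre Andersen's theorem (Feller, 1971, Chapter XII). These probabilities have an infinite sum. Fatou's lemma therefore gives
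$$\frac{e(b)}{1-\rho}=\sum_{j\ge0}\rho^jP_b\big(|X_1|,\ldots,|X_j|\ge b\big)\to\infty. \tag{A.6}$$

*Step 3: $v/e(b)$ is small near $b$.* Fix $M,\eta>0$. Let $y=b-Mh$ and $q(z)=p(y,z)/p(b,z)$. Since $q$ decreases, (A.4) and (A.5) yield
$$\rho\,q(b-\eta h)\int_0^{b-\eta h}p(b,z)v(z)\,dz\ \le\ e(y)\ \le\ 1-\rho+q(b)e(b).$$
Now $q(b)\to e^{-M^2/2}$ and $q(b-\eta h)\to e^{-M^2/2+M\eta}$. By (A.6),
$$\limsup\frac1{e(b)}\int_0^{b-\eta h}p(b,z)v(z)\,dz\le e^{-M\eta}.$$
Let $M\to\infty$ and then $\eta\downarrow0$. It follows that $\tilde v(x)=v(b-hx)/e(b)$, which lies in $[0,1]$, tends to zero in $L^1$ on every bounded interval of $(0,\infty)$.

*Step 4: Contradiction.* Let $I=(b-h,b)$. At $y=b-hx\in[0,b)$, both $1_I(y)$ and $\Pi1_I(y)$ are at most $P(|Z|>x-1)$. For the second bound, note that a first return in $I$ requires $|X_1|>b-h$. Also $\varphi(b)\le\varphi(y)\le\varphi(b)e^{bhx}$.

Integrate $e=v+\Pi v$ over $I$ and use the symmetry of Π. By Steps 1 and 3,
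$$\frac{\int_Ie\varphi}{h\,e(b)\varphi(b)}\le2\int_0^{b/h}\tilde v(x)\,P(|Z|>x-1)\,e^{bhx}\,dx\to0 .$$
But (A.4) gives $e(y)\ge\rho\,e(b)P_y(X_1\ge b)$. So the left side has lower limit at least $\int_0^1\Phi(-x)\,dx>0$. This contradiction, with Theorem 1, proves (c). □

**PROOF OF THEOREM 3:** For $x<1$,
$$T_x\psi_0(y)=\sqrt{\pi/2}\,\big\{2\Phi\big(xy/\sqrt{1-x^2}\big)-1\big\},\qquad \langle\psi_0,T_x\psi_0\rangle=\arcsin x .$$
The first function is concave on $(0,\infty)$, with slope $x/\sqrt{1-x^2}$ at zero. By (5), $\psi_0$ is optimal exactly when $J_V(\psi_0)\ge\sup_{y>0}\Gamma\psi_0(y)/y$. By monotone convergence this reads
$$\frac{\pi\tau}2+\int\arcsin x\,d\mu\ge\int\frac{x}{\sqrt{1-x^2}}\,d\mu ,$$
which is $\tau\ge\tau_*$.

(a) Fix $\varepsilon>0$. Let ψ minimize $J_V$ for the measure $(\mu+\varepsilon\delta_1)/(1+\varepsilon)$, with associated $\gamma,\lambda,g$. Keep Γ for the operator of μ. Put $\chi=\psi+(1+\varepsilon)g/\varepsilon$. Then $\psi=[\chi]_\gamma$ by (5), and $\varepsilon\chi=(1+\varepsilon)\lambda y-\Gamma\psi$. Rearranging,
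$$\chi=\lambda y+Q\big(\chi-[\chi]_\gamma\big),\qquad Q=\Gamma(\varepsilon+\Gamma)^{-1}. \tag{A.7}$$

The eigenvalues of $Q$ are $1/\{1+\varepsilon F(k-1)\}\le1/(1+\varepsilon)$. Composing a completely monotone function with a positive function whose derivative is completely monotone gives a completely monotone function. By Bernstein's theorem, the result is the Laplace transform of a positive measure (Feller, 1971, Section XIII.4). Thus $1/\{1+\varepsilon F(z)\}=\int x^z\,d\kappa(x)$ for a finite positive measure κ on $(0,1]$. Hence
$$Q=\int x^{-1}T_x\,d\kappa(x),$$
and $Q$ maps odd nondecreasing functions to odd nondecreasing functions.

The map $u\mapsto u-[u]_\gamma$ is odd, nondecreasing, and 1-Lipschitz. So the right side of (A.7) is a contraction on the odd functions in $L^2(\varphi)$ that preserves the closed cone of nondecreasing functions. Its unique fixed point χ lies in that cone, and therefore so does ψ. Let $\varepsilon\downarrow0$. The cone is weakly closed, so Lemma 1(c) completes the proof.

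(b) Suppose that $\psi=\bar\psi_V$ is monotone and $\psi\ne\psi_0$. Then $|\psi|<\gamma$ on a maximal interval $(-b,b)$ with $b>0$. By (5), $\Gamma\psi=\lambda y$ there. If $b=\infty$, this forces $\psi=y$, which is unbounded. So $b<\infty$, and $\nu=d\psi$ is a finite positive measure on $[-b,b]$, possibly with atoms at $\pm b$.

Integration by parts gives
$$\int H_{k-1}\varphi\,d\nu=\sqrt k\,c_k . \tag{A.8}$$
In particular $\int\varphi\,d\nu=1$. The $H_k$ are bounded on compact sets uniformly in $k$, and $H_k'=\sqrt k\,H_{k-1}$. Thus, if $m_k$ decays geometrically, $f=\sum m_kc_kH_k$ is smooth and
$$\int f'\varphi\,d\nu=\sum_k k\,m_kc_k^2 . \tag{A.9}$$

On some interval $(x_0,1)$, the measure μ has a density $w(x)$ proportional to $1/|r'(r^{-1}(x))|$. By hypothesis we can choose $x_0$ so that $w$ is bounded and nonincreasing, with $w(1-)=0$. Extend $w$ by the constant $w(x_0+)$ on $(0,x_0]$. Then $w(x)=\omega((x,1))$ a.e. for a finite positive measure ω on the *open* interval $(0,1)$. With $d_k=O(x_0^k)$,
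$$\ell_k=\int_0^1x^kw\,dx+d_k,\qquad (k+1)\ell_k=\int x^{k+1}\,d\omega+(k+1)d_k .$$

Put $f_1=\sum d_kc_kH_k$ and $f_2=\sum(k+1)d_kc_kH_k$. The functions $(T_x\psi)'$ are continuous and lie between $0$ and $\gamma/\sqrt{1-x^2}$. By Tonelli's theorem, $\Gamma\psi$ and $(1+L)\Gamma\psi$ are locally absolutely continuous, with derivatives
$$D_1=\int_0^1(T_x\psi)'\,w\,dx+f_1',\qquad D_2=\int x\,(T_x\psi)'\,d\omega+f_2' .$$
Here $D_1$ is continuous by dominated convergence, and $D_2$ is lower semicontinuous by Fatou's lemma.

Since $L$ is a differential operator, $(1+L)\Gamma\psi=2\lambda y$ on $(-b,b)$. So $D_1=\lambda$ and $D_2=2\lambda$ a.e. there. It follows that $D_1=\lambda$ and $D_2\le2\lambda$ at *every* point of $[-b,b]$. Integrate against $\varphi\,d\nu$, using (A.9) and Tonelli's theorem:
$$\sum_kk\,\ell_kc_k^2=\lambda,\qquad \sum_kk(k+1)\ell_kc_k^2\le2\lambda .$$
Hence $\sum_kk(k-1)\ell_kc_k^2\le0$. This again forces $\psi=y$, a contradiction.

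(c) By (A.1), $g$ is entire and $g(y)/y\to\lambda$. So $g$ has finitely many real zeros, and (5) gives the result. □

**PROOF OF THEOREM 4:** Since $J_K^*\le J_K(\psi_0)\le(1+\tau)\pi/2$, Lemma 1(c) and lower semicontinuity give
$$\liminf_{\Delta\downarrow0}\mathcal E\ge\frac{2\tau}{\pi(1+\tau)}\,B_K(\bar\psi_V)^2 . \tag{A.10}$$

(a) We first show that $g$ vanishes near zero, by an energy method of the kind used by Bernis (1984). We then use the classical sign argument for junctions of singular arcs (see McDanell and Powers, 1971).

Here $\Gamma=L^{-2}$. Put $\psi=\bar\psi_V$, $u=g/\gamma$, and $f=Lu$. In the sense of distributions,
$$Lf=(\lambda y-\psi)/\gamma. \tag{A.11}$$
So $u$ is $C^3$ with a locally Lipschitz third derivative. From the Hermite expansions and Lemma 1(d),
$$\|u\|^2\le\|f\|^2\le(\lambda-1)^2+\sum_{k\ge3}k^{-2}c_k^2\le\lambda(\lambda-1)\to0\quad\text{as }\tau\to0 .$$
Take τ so small that $\lambda\le1.1$. Since $\gamma\ge\sqrt{\pi/2}$, (5) and (A.11) give
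$$|Lf|\le2,\qquad u\,Lf\le-|u|/10\qquad\text{a.e. on }[0,1]. \tag{A.12}$$

Below, $C$ and $c$ denote positive absolute constants. Define the positive operator
$$W_b\xi(y)=\int_b^y\varphi(z)^{-1}\int_b^z\varphi(s)\xi(s)\,ds\,dz,\qquad y\ge b .$$
Since $f$ is odd, $f=f'(0)\int_0^y\{\varphi(0)/\varphi\}-W_0(Lf)$. The bound on $\|f\|$ thus bounds $f'(0)$, and hence $f,f',f''$ on $[0,1]$. The same argument applied to $Lu=f$, followed by two differentiations, gives $|u''''|\le C$ a.e. on $[0,1]$.

Let $D(x)=\int_0^x(f^2+|u|)\,dy$. Then $D(1)\to0$ as $\tau\to0$, and we may assume $D(1)\le2^{-5}$. Green's identity is
$$\int_0^x(f^2-uLf)\varphi\,dy=\varphi(x)\,(uf'-fu')(x).$$
With (A.12), it gives $D\le C(|u||f'|+|f||u'|)$ on $[0,1]$.

Suppose that $D(1/2)>0$, and let $1/2\le x\le1$. Apply Taylor's formula on $[x-\eta,x]$, where $\eta\le1/2$. The equivalence of norms on cubic polynomials gives
$$|u^{(j)}(x)|\le C\{\eta^{-j-1}D(x)+\eta^{4-j}\},\qquad j\le3 .$$
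Choose $\eta=D(x)^{1/5}$. Then $|u'|\le CD^{3/5}$ and $|f'|\le CD^{1/5}$. Since $|u|\le D'$ and $f^2\le D'$,
$$D\le C\{D'D^{1/5}+(D')^{1/2}D^{3/5}\}.$$
Hence $D'\ge cD^{4/5}$ on $[1/2,1]$, and so $D(1)^{1/5}\ge c/10$. This is false for small τ. For such τ, $u=0$ on $[0,1/2]$.

Let $b\ge1/2$ be maximal with $u=0$ on $[0,b)$. By (A.11), $\psi=\lambda y$ there, so $\lambda b\le\gamma$. The functions $u,u',f,f'$ vanish at $b$. Therefore
$$u=W_b^2(Lf)\quad\text{on }[b,\infty). \tag{A.13}$$
If $\lambda b=\gamma$, then $Lf>0$ beyond $b$. Hence $u>0$ and $\psi=\gamma$ there, and ψ is a Huber function. This contradicts Theorem 3(b). So $\lambda b<\gamma$.

Take any $\eta>0$ with $\lambda(b+\eta)<\gamma$. On $(b,b+\eta)$, (5) and (A.11) show that $Lf<0$ where $u>0$, and $Lf>0$ where $u<0$. Also $Lf=L^2u=0$ a.e. on $\{u=0\}$. This follows by applying four times the fact that the derivative of a Lipschitz function vanishes a.e. on its zero set.

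If $u\ge0$ throughout $(b,b+\eta)$, then $Lf\le0$ there, and (A.13) gives $u\le0$. Thus $u=0$ on that interval, contrary to the choice of $b$. The case $u\le0$ is excluded in the same way. So $u$ takes both signs in every such interval. By (5), ψ oscillates as asserted, and $B_K(\psi)=\infty$. Now use (A.10).

(b) Let $\psi^a$ minimize $J_V$ in the limit problem for the correlation function equal to $a\,r(s)$ when $s\ne0$. Its moments are $a^{k-1}\ell_k$. They tend to $\ell_k$ uniformly as $a\uparrow1$, because $\ell_k\to0$. So $\psi^a\to\bar\psi_V$ weakly. By Theorem 3(c), each $|\psi^a|$ is constant.

Suppose $B_K(\psi^a)$ is bounded along some sequence $a\uparrow1$. Helly's selection theorem then gives a.e. convergence along a subsequence, so $|\bar\psi_V|$ is constant. Since $\bar\psi_V$ is monotone, it equals $\psi_0$. This contradicts $\tau<\tau_*$. Hence $B_K(\psi^a)\to\infty$, and (A.10) applied to each $\psi^a$ gives the result. □

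**PROOF OF THEOREM 5:** Let $\Psi_m=\{\psi\in\Psi:c_k=0\text{ for }2\le k\le2m\}$. Identity (A.8) holds for every function of bounded variation. So an odd function of bounded variation belongs to $\Psi_m$ if and only if
$$\int p\,\varphi\,d\psi=Ep(Z)\quad\text{for all polynomials } p\text{ of degree}\le2m-1. \tag{A.14}$$
We show that each $B_i$ has a unique minimizer over $\Psi_m$, and then pass to the limit.

*The Kolmogorov case.* We use an interpolation inequality of Egerváry and Turán (1959), whose short proof we include. Let $l_i$ be the Lagrange polynomials of the nodes $x_i$, and put $P=\sum_il_i^2/\varphi(x_i)$. Hermite's differential equation gives
$$2l_i'(x_i)=H_m''(x_i)/H_m'(x_i)=x_i .$$
Thus $P$ agrees with $1/\varphi$ in value and slope at every node. All even derivatives of $1/\varphi$ are positive. The remainder formula for Hermite interpolation therefore gives $0\le P\varphi\le1$, with $P\varphi=1$ only at the nodes.

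For $\psi\in\Psi_m$ of bounded variation it follows that
$$2B_K(\psi)\ge\int P\varphi\,d\psi=EP(Z).$$
Equality holds exactly when $d\psi$ is positive and carried by the nodes. In that case (A.14), with $p=l_i$, identifies its masses as $w_i/\varphi(x_i)$. The function $\psi_K^{(m)}$ satisfies (A.14), so it is the unique minimizer.

*The variational case.* Consider the functional $p\mapsto E\,Zp(Z)$ on odd polynomials of degree at most $2m-1$, with the $L^1(\varphi)$ norm. Let $\gamma_m$ be its norm, attained at $p^*$. The members of $\Psi_m$ are the bounded odd functions that represent this functional.

By the Hahn–Banach theorem, followed by taking the odd part, the minimum of $B_V$ over $\Psi_m$ is $\gamma_m$. Any minimizer satisfies $\langle\psi,p^*\rangle=\gamma_mE|p^*(Z)|$. So the unique minimizer is $\psi_V^{(m)}=\gamma_m\operatorname{sgn}p^*$, which has at most $2m-1$ jumps.

Suppose it has fewer than $m$ upward jumps. Choose a nonzero polynomial $q$ of degree at most $m-1$ that vanishes at them. Then (A.14) gives $Eq(Z)^2\le0$, which is false. Since the jumps alternate in direction, there are exactly $2m-1$, and the first and last are upward. The middle one is at zero, and it is downward when $m$ is even.

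*Convergence.* We have
$$\frac{J_i(\psi)-1}{\tau}=B_i(\psi)^2+\sum_{k\ge3,\ k\text{ odd}}(2m/k)^{1/\alpha}c_k^2 .$$
At $\psi_i^{(m)}$ the sum tends to zero by dominated convergence. Optimality of $\bar\psi_i$ then gives
$$\limsup B_i(\bar\psi_i)\le B_i(\psi_i^{(m)}),\qquad c_k(\bar\psi_i)\to0\quad(2\le k\le2m).$$
Every weak limit point therefore minimizes $B_i$ over $\Psi_m$, and so equals $\psi_i^{(m)}$.

For $i=K$, Helly's theorem and bounded convergence make the convergence strong. For $i=V$, it is strong because $\limsup\|\bar\psi_V\|\le\gamma_m=\|\psi_V^{(m)}\|$. □

## NOTES

1. The smoothness conditions do not affect the infima. If $J_i(\psi)<\infty$ and $0<x<1$, then $T_x\psi/x$ satisfies them and $J_i(T_x\psi/x)\le J_i(\psi)/x^2$. Our theorems concern the functionals (1) and (2), so $n\to\infty$ precedes every other limit. To read (1) as a risk, the maximum is taken over processes obeying Andrews's condition MIX. The AR(1), ARMA(1,1), and $\rho^{j^\alpha}$ boundary processes obey it. Their spectral densities are bounded away from zero, so their mixing coefficients at lag $m$ are $O(\sum_{j\ge m}\rho_j)$.
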